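\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\z}{{\bf z}}
\newcommand{\q}{{\bf q}}
\newcommand{\p}{{\bf p}}
\newcommand{\h}{{\bf h}}
\newcommand{\e}{{\bf e}}
\newcommand{\w}{{\bf w}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\0}{{\bf 0}}

\begin{document}
\title{The Pareto Eigenvalue Bound for Tensor Complementarity Problems without Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
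\noindent Song and Yu bounded the solutions of a tensor complementarity problem with a symmetric strictly semi-positive tensor by means of its smallest Pareto $H$-eigenvalue. We ask whether this bound survives without symmetry if the norm may be adapted to the tensor. First, the best constant over all monotone norms is identified: it solves a Pareto eigenvalue inequality in which the eigenvalue is replaced by a multiple of a stochastic matrix. Next, it is compared with the scalar version of this inequality for every order $m$ and dimension $n\ge2$. The two constants always agree exactly when $n=2$ and $m\le4$. For $3\times3$ matrices they can differ, by a factor of at most $4$, and in all other cases their ratio is unbounded. Finally, for each fixed $m\ge2$ and $n\ge82$, it is undecidable whether a given strictly semi-positive tensor satisfies the Pareto eigenvalue bound in some norm. This is new even for the linear complementarity problem.
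\vspace{3mm}

\noindent{\bf Key words:} Tensor complementarity, strictly semi-positive, Pareto eigenvalue, monotone norm, undecidability.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):} 90C33, 15A69, 15A18, 15A60, 03D35.
\end{abstract}

\section{Introduction}

Estimating a solution in terms of the data is one of the classical tasks of complementarity theory. For the linear complementarity problem, much of this work is collected by Cottle, Pang and Stone \cite{CPS}. Mathias and Pang \cite{MP} obtained bounds for P-matrices from a min-max constant, and Seeger \cite{Se} studied the eigenvalues defined by complementarity conditions, which are called Pareto eigenvalues.

The tensor complementarity problem was introduced by Song and Qi \cite{SQ1}, who also extended Pareto eigenvalues to tensors \cite{SQ2}. Song and Yu \cite{SY} connected the two subjects. For a symmetric strictly semi-positive tensor $\A$, they bounded all solutions with the smallest Pareto $H$-eigenvalue $\lambda(\A)$ as the constant. For nonsymmetric tensors they changed the norm and used a min-max constant $\beta(\A)$, which may be far smaller. Song and Qi \cite{SQ3} later estimated $\beta(\A)$ from above by eigenvalues of principal sub-tensors, and Song and Mei \cite{SM} gave explicit solution bounds for B-tensors. In these works the norm is chosen in advance.

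An eigenvalue bound that fails in a fixed norm often holds in a better one. For example, the spectral radius of any matrix, symmetric or not, is the infimum of its operator norms. So it is natural to ask: {\it does the bound of Song and Yu need symmetry, or does it only need the right norm?} We have not found this question in the literature.

In this paper we answer it. We give a formula for the best constant $\kappa(\A)$ over all monotone norms. We determine the orders and dimensions in which $\kappa(\A)$ is always the constant predicted by Pareto eigenvalues, and those in which it is so up to a bounded factor. We then show that, in a fixed dimension, no algorithm can tell whether a suitable norm exists for a given tensor, although $\kappa(\A)$ can be computed to any accuracy.

Several ideas come from the theory of the joint spectral radius. Adapted norms go back to Rota and Strang \cite{RS}, finite lower certificates for growth to Berger and Wang \cite{BW}, and invariant convex bodies appear in Protasov \cite{Pr}. Nonlinear versions, for families of order-preserving maps, were recently obtained by Deidda, Guglielmi and Tudisco \cite{DGT} and by Lins and Peperko \cite{LP}. Our solution map is set-valued, and we argue directly. Blondel and Tsitsiklis \cite{BT} proved that boundedness of matrix products is undecidable, and we borrow their device of restarting a probabilistic automaton. The new step in our reduction is to make one strictly semi-positive matrix simulate all the products, with exact control of every other solution of its complementarity problem.

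Section 2 contains the definitions and the basic facts. Section 3 proves, in this order, the formula for $\kappa(\A)$, the classification by order and dimension, and the undecidability theorem. Some remaining questions are listed in Section 4.

\section{Preliminaries}

Let $m\ge2$ and $I_n=\{1,\dots,n\}$. We write $T_{m,n}$ for the space of real tensors of order $m$ and dimension $n$, $\e$ for the vector of ones, and $\e_i$ for the unit vectors. Inequalities between vectors or tensors are entrywise, and $\x_+$ is the positive part of $\x$. For $\A\in T_{m,n}$ put
$$(\A\x^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \x^{[m-1]}=(x_1^{m-1},\dots,x_n^{m-1})^\top .$$
The unit tensor $\I$ satisfies $\I\x^{m-1}=\x^{[m-1]}$. A norm $\nu$ is {\bf monotone} if $|\uu|\le|\vv|$ implies $\nu(\uu)\le\nu(\vv)$.

\begin{definition} Let $\A\in T_{m,n}$ and $\q\in\R^n$.
\begin{itemize}
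\item[(i)] A vector $\x$ {\bf solves} the TCP$(\A,\q)$ if $\x\ge\0$, $\q+\A\x^{m-1}\ge\0$ and $\x^\top(\q+\A\x^{m-1})=0$.
\item[(ii)] $\A$ is {\bf semi-positive} if each nonzero $\x\ge\0$ has an index $i$ with $x_i>0$ and $(\A\x^{m-1})_i\ge0$. It is {\bf strictly semi-positive} if the last inequality can always be made strict.
\item[(iii)] A real number $\lambda$ is a {\bf Pareto $H$-eigenvalue} of $\A$ if the TCP$(\A-\lambda\I,\0)$ has a nonzero solution. Such numbers exist \cite{LHQ} and form a compact set. The smallest is denoted by $\lambda(\A)$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:SY} (Song and Yu \cite[Section 3.3]{SY}) Let $\A\in T_{m,n}$ be strictly semi-positive, and let $\x$ solve the TCP$(\A,\q)$. Then
$$\beta(\A):=\min_{\y\ge\0,\ \|\y\|_\infty=1}\ \max_{i\in I_n}y_i(\A\y^{m-1})_i>0$$
and $\beta(\A)\|\x\|_\infty^{m-1}\le\|(-\q)_+\|_\infty$. If $\A$ is symmetric, then also
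$$\lambda(\A)\|\x\|_m^{m-1}\le\|(-\q)_+\|_{\frac m{m-1}}.$$
\end{lemma}

Since $\|\x\|_m^{m-1}=\|\x^{[m-1]}\|_{m/(m-1)}$, both bounds have the form
\begin{equation}\label{eq:bound}
c\,\nu(\x^{[m-1]})\le\nu((-\q)_+)\quad\mbox{for all $\q$ and all solutions $\x$ of the TCP$(\A,\q)$.}
\end{equation}
It is convenient to use the variable $\uu=\x^{[m-1]}$. Define $g:\R^n_+\to\R^n_+$ by
$$g_i(\uu)=\begin{cases}\max\{0,(\A\x^{m-1})_i\},&u_i>0,\\ 0,&u_i=0,\end{cases}\qquad \uu=\x^{[m-1]},\ \x\ge\0 .$$

\begin{definition} Let $\A$ be strictly semi-positive. For a norm $\nu$, let $c_\nu(\A)$ be the largest $c$ for which (\ref{eq:bound}) holds. Put
\begin{align*}
\kappa(\A)&=\sup\{c_\nu(\A):\ \nu\mbox{ is a monotone norm}\},\\
\sigma(\A)&=\inf\{t\ge0:\ g(\uu)\le t\uu\mbox{ for some nonzero }\uu\ge\0\}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:basic} Let $\A\in T_{m,n}$ be strictly semi-positive.
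\begin{itemize}
\item[(i)] The map $g$ is positively homogeneous of degree one, its components are lower semicontinuous, and $\|g(\uu)\|_\infty\ge\beta(\A)\|\uu\|_\infty$.
\item[(ii)] For a monotone norm, $c_\nu(\A)=\inf\{\nu(g(\uu))/\nu(\uu):\0\ne\uu\ge\0\}$.
\item[(iii)] $\beta(\A)\le\kappa(\A)\le\sigma(\A)\le\lambda(\A)$, and $\kappa(\A)=\sigma(\A)=\lambda(\A)$ if $\A$ is symmetric.
\item[(iv)] $\A-t\I$ is semi-positive if and only if $t\le\sigma(\A)$, and it is strictly semi-positive for $t<\sigma(\A)$.
\item[(v)] $\sigma(\A)=\min\{\lambda(\A'):\A'\ge\A\}$.
\end{itemize}
\end{lemma}
{\it Proof} (i) The function $g_i\ge0$ is continuous where $u_i>0$ and vanishes elsewhere, so it is lower semicontinuous. The other claims follow from the definitions. By compactness, the infimum defining $\sigma(\A)$ is therefore attained and positive.

(ii) If $\x$ solves the TCP$(\A,\q)$, then $(\A\x^{m-1})_i=-q_i$ whenever $x_i>0$, so $g(\uu)\le(-\q)_+$. Conversely, given $\x\ge\0$, put $q_i=-(\A\x^{m-1})_i$ if $x_i>0$ and $q_i=|(\A\x^{m-1})_i|$ otherwise. Then $\x$ is a solution and $(-\q)_+=g(\uu)$.

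(iii) Part (ii) gives $\kappa(\A)\le\sigma(\A)$. A Pareto $H$-eigenvalue $\lambda$ is positive and has an eigenvector with $g(\uu)=\lambda\uu$, so $\sigma(\A)\le\lambda(\A)$. The rest is Lemma \ref{lem:SY}.

(iv) This restates that $\sigma(\A)$ is the minimum over nonzero $\x\ge\0$ of $\max_{i:\,x_i>0}(\A\x^{m-1})_i/x_i^{m-1}$.

(v) If $\A'\ge\A$, then $\lambda(\A')\ge\sigma(\A')\ge\sigma(\A)$. Let $\x$ attain $\sigma(\A)$, with $x_j>0$. Increase the entries $a_{ij\cdots j}$, $i\in I_n$, so that $(\A'\x^{m-1})_i$ equals $\sigma(\A)x_i^{m-1}$ where $x_i>0$ and is nonnegative elsewhere. Then $\sigma(\A)$ is a Pareto $H$-eigenvalue of $\A'$. \qed
\vspace{2mm}

Without symmetry, $\lambda(\A)$ can exceed $\sigma(\A)$ for a superficial reason. For $0<\varepsilon<1$, the matrix $\left(\begin{smallmatrix}\varepsilon&1\\-1&1\end{smallmatrix}\right)$ has $\lambda=1$ and $\sigma\le\varepsilon$. Increasing entries cannot decrease $\kappa$, so by (v) the constant that Pareto eigenvalues really predict is $\sigma(\A)$. All our counterexamples below have $\sigma(\A)=\lambda(\A)$.

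The next result is due to Claus \cite{Cl}, with the parameters that follow from the work of Neary \cite{Ne}. A full proof is given by Rote \cite[Theorem 5]{Ro}. We state it in transposed form.

\begin{lemma}\label{lem:PFA} No algorithm decides, given five column-stochastic matrices $P_1,\dots,P_5\in\mathbb{Q}^{9\times9}$, whether some finite product $P$ of them, with repetitions allowed, satisfies $\e_1^\top P\e_2>1/9$.
\end{lemma}

\section{Optimal bounds for solutions of the TCP$(\A,\q)$}

\subsection{Coupled systems and the best constant}

\begin{definition} A {\bf coupled system of level $t\ge0$} for $\A$ consists of vectors $\uu^1,\dots,\uu^k\in\R^n_+$, not all zero, and a row-stochastic $k\times k$ matrix $(p_{jl})$ such that
\begin{equation}\label{eq:system}
g(\uu^j)\le t\sum_{l=1}^kp_{jl}\uu^l,\qquad j=1,\dots,k.
\end{equation}
\end{definition}

For $k=1$ this is the inequality that defines $\sigma(\A)$. In general, a system with matrix $(p_{jl})$ exists exactly when the tensor of dimension $kn$ that acts by
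$$(\x^j)_{j\le k}\mapsto\Big(\A(\x^j)^{m-1}-t\sum_lp_{jl}(\x^l)^{[m-1]}\Big)_{j\le k}$$
fails to be strictly semi-positive.

\begin{theorem}\label{th:dual} Let $\A\in T_{m,n}$ be strictly semi-positive. Then $\kappa(\A)$ is the infimum of the levels of the coupled systems for $\A$.
\end{theorem}
{\it Proof} Given (\ref{eq:system}) and a monotone norm $\nu$, choose $j$ with $\nu(\uu^j)$ largest. Then $c_\nu(\A)\nu(\uu^j)\le\nu(g(\uu^j))\le t\nu(\uu^j)$. Hence $\kappa(\A)\le t$.

Conversely, fix $t>\kappa(\A)$ and $0<\theta<1$. We construct a system of level $t/\theta$. Call a nonempty compact convex set $Z\subset\R^n_+$ a {\it corner} if $\0\le\vv\le\uu\in Z$ implies $\vv\in Z$. For a nonempty compact $X\subset\R^n_+$, let $[X]$ be the corner of all $\vv\ge\0$ that lie below a convex combination of points of $X$. For a corner $Z$, put
$$T(Z)=\{\uu\ge\0:\ g(\uu)\in tZ\}.$$
Lower semicontinuity gives the following closure property, where corners converge in the Hausdorff metric:
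\begin{equation}\label{eq:closed}
Z_r\to Z,\quad \uu_r\in T(Z_r),\quad\uu_r\to\uu\quad\Longrightarrow\quad\uu\in T(Z).
\end{equation}
Indeed, a subsequence of $g(\uu_r)$ tends to some $\y\in tZ$, and $g(\uu)\le\y$. By (\ref{eq:closed}) and Lemma \ref{lem:basic}(i), $T(Z)$ is compact. It contains $\0$, it increases with $Z$, and $T(sZ)=sT(Z)$ for $s>0$.

Let $Z_0=[0,1]^n$ and $Z_{r+1}=[Z_0\cup T(Z_r)]$. These corners increase with $r$. Suppose that their union $U$ is bounded. Then $\nu(\vv)=\inf\{s>0:|\vv|\in sU\}$ is a monotone norm. If $\nu(g(\uu))<ts$, then $g(\uu/s)\in tZ_r$ for some $r$, so $\uu/s\in Z_{r+1}$ and $\nu(\uu)\le s$. This gives $c_\nu(\A)\ge t$, a contradiction.

Thus $\rho_r=\max\{\|\uu\|_\infty:\uu\in Z_r\}\to\infty$. The corners $W_r=Z_r/\rho_r$ lie in $Z_0$, and $Z_r\subset Z_{r+1}$ gives
$$W_r\subset[\rho_r^{-1}Z_0\cup T(W_r)].$$
By Blaschke's selection theorem, a subsequence of $W_r$ converges to a corner $W\ne\{\0\}$. By Carath\'eodory's theorem, each point of $W_r$ lies below a convex combination of $n+1$ points of $\rho_r^{-1}Z_0\cup T(W_r)$. These points are uniformly bounded. Passing to subsequences and using (\ref{eq:closed}), we obtain $W\subset[T(W)]$.

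It remains to make this inclusion finite. By convexity there is ${\bf a}\in W$ whose support contains the support of every point of $W$. Choose $\delta>0$ with $\theta\delta\le(1-\theta)a_i$ whenever $a_i>0$. Choose a finite set $F\subset W$ that is $\delta$-dense in $W$ for $\|\cdot\|_\infty$. Every point of $\theta W$ lies below one of the finitely many points $\theta\w+(1-\theta){\bf a}$ with $\w\in F$. These points belong to $W$, so each lies below a finite convex combination of points of $T(W)$. Hence there are $\uu^1,\dots,\uu^k\in T(W)$ with $\theta W\subset[\{\uu^1,\dots,\uu^k\}]$. They are not all zero, and
$$g(\uu^j)\in tW\subset(t/\theta)[\{\uu^1,\dots,\uu^k\}]\quad\mbox{for all }j.$$
This is a coupled system of level $t/\theta$. \qed

\begin{corollary} If $\A$ is a strictly semi-positive Z-tensor, that is, its off-diagonal entries are nonpositive, then $\kappa(\A)=\sigma(\A)$.
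\end{corollary}
{\it Proof} Given (\ref{eq:system}), let $\w$ be the entrywise maximum of the $\uu^j$. For each $i$ choose $j$ with $u^j_i=w_i$. The sign condition gives $g_i(\w)\le g_i(\uu^j)\le tw_i$. Hence $\sigma(\A)\le t$. \qed
\vspace{2mm}

For instance, $\left(\begin{smallmatrix}1&0\\-b&1\end{smallmatrix}\right)$ with $b\ge1$ has $\kappa=\sigma=1$, whereas $\beta\le b^{-2}$. So the gain over Lemma \ref{lem:SY} can be arbitrarily large.

\begin{corollary}\label{co:approx} There is an algorithm that computes $\kappa(\A)$ to any prescribed accuracy for every rational strictly semi-positive tensor $\A$.
\end{corollary}
{\it Proof} Fix $k$ and a rational $t>0$. The existence of a coupled system of level $t$ with $k$ vectors is a first-order statement about real numbers. So is the existence of a norm $\nu(\uu)=\max_{l\le k}(\p^l)^\top|\uu|$, with all $\p^l\ge\0$, such that $c_\nu(\A)\ge t$. Both are decidable by Tarski's theorem \cite{Ta}. Every monotone norm is within a factor $1+\varepsilon$ of a norm of this form, and this replacement changes $c_\nu(\A)$ by at most that factor. Running through all $(k,t)$ therefore gives lower bounds that converge to $\kappa(\A)$ and, by Theorem \ref{th:dual}, upper bounds that do so too. \qed

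\subsection{The best constant and Pareto $H$-eigenvalues}

We now measure what is lost when symmetry is dropped. Put
$$\gamma(m,n)=\inf\{\kappa(\A)/\sigma(\A):\ \A\in T_{m,n}\mbox{ is strictly semi-positive}\}.$$

\begin{theorem}\label{th:class} Let $m\ge2$ and $n\ge1$.
\begin{itemize}
\item[(i)] $\gamma(m,n)=1$ if $n=1$, or if $n=2$ and $m\le4$.
\item[(ii)] $1/4\le\gamma(2,3)<0.98$.
\item[(iii)] $\gamma(m,n)=0$ in all other cases.
\end{itemize}
\end{theorem}
{\it Proof} (i) The case $n=1$ is covered by Lemma \ref{lem:basic}(iii). Let $n=2$, and suppose that (\ref{eq:system}) holds with $t<\sigma(\A)$. By Theorem \ref{th:dual}, it suffices to deduce $m\ge5$.

The tensor $\B=\A-t\I$ is strictly semi-positive. For $s\in[0,1]$ put $\x(s)=(s,1-s)^\top$ and
$$f(s)=\B\x(s)^{m-1},\qquad E_i=\{s\in[0,1]:f_i(s)\le0\}\quad(i=1,2).$$
Then $E_1$ and $E_2$ are closed and disjoint, $0\notin E_2$, and $1\notin E_1$.

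Let $K$ be the convex hull of the $\uu^j$. List the vertices of $K$ that are maximal in $K$ for the entrywise order as $\vv^1,\dots,\vv^r$, with first coordinates increasing and second coordinates decreasing. Each is one of the $\uu^j$. If $\p\ge\0$ and $\vv^l$ maximizes $\p^\top\uu$ on $K$, then (\ref{eq:system}) gives
\begin{equation}\label{eq:support}
\p^\top g(\vv^l)\le t\,\p^\top\vv^l .
\end{equation}
Every $\vv^l$ is positive. Indeed, if $\vv^l=(v,0)^\top$, then $v>0$ is the largest first coordinate on $K$. Then (\ref{eq:support}) with $\p=\e_1$ gives $a_{1\cdots1}\le t$, contrary to $1\notin E_1$. The other axis is treated in the same way.

So $\vv^l$ is a positive multiple of $\x(s_l)^{[m-1]}$, where $0<s_1<\dots<s_r<1$, and (\ref{eq:support}) implies $\p^\top f(s_l)\le0$. Every $\vv^l$ is a maximizer for some nonzero $\p\ge\0$, so $s_l\in E_1\cup E_2$. The choices $\p=\e_2$ and $\p=\e_1$ give $s_1\in E_2$ and $s_r\in E_1$. Hence $s_l\in E_2$ and $s_{l+1}\in E_1$ for some $l$. Let $\p>\0$ be an outer normal of the edge from $\vv^l$ to $\vv^{l+1}$. The polynomial $\varphi=\p^\top f$ is nonpositive at $s_l$ and at $s_{l+1}$.

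None of the intervals $[0,s_l]$, $[s_l,s_{l+1}]$, $[s_{l+1},1]$ is contained in $E_1$ or in $E_2$. By connectedness, each contains a point outside $E_1\cup E_2$, and there $\varphi>0$. So $\varphi'$ takes the signs $-,+,-,+$ in this order. It follows that $m-1\ge\deg\varphi\ge4$.

(ii) We prove the lower bound here; the upper bound is Example \ref{ex:three}. Let $A$ be a $3\times3$ matrix, scaled so that $\sigma(A)=1$. By Lemma \ref{lem:basic}(iv),
\begin{equation}\label{eq:F}
\mbox{each nonzero $\vv\ge\0$ has an index $i$ with }(A\vv)_i\ge v_i>0 .
\end{equation}
In particular $a_{ii}\ge1$. Suppose that (\ref{eq:system}) holds with $t<1/4$, and put $w_i=\max_ju^j_i$. If some $w_i$ is zero, we have a system for a $2\times2$ principal submatrix. That submatrix has $\sigma\ge1$, which contradicts (i). So $D={\rm diag}(w_1,w_2,w_3)$ is invertible. Replacing $A$ by $D^{-1}AD$ and $\uu^j$ by $D^{-1}\uu^j$ preserves (\ref{eq:system}) and (\ref{eq:F}). We obtain $\x,\y,\z\in[0,1]^3$ with
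$$x_1=y_2=z_3=1,\qquad g(\x),\ g(\y),\ g(\z)\le t\e .$$

If $A\x,A\y,A\z\le t\e$, then $\x+\y+\z$ violates (\ref{eq:F}). So one of these three products has a component larger than $t$, and its index lies outside the support of the corresponding vector. After renumbering,
$$\x=(1,s,0)^\top,\qquad(A\x)_3>t .$$
Since $(A\x)_1\le t<1$, applying (\ref{eq:F}) to $\x$ gives $0<s\le(A\x)_2\le t$.

We claim that $y_3>0$. Otherwise $y_1>0$, because $a_{22}>t$, and then $\x+\y$ violates (\ref{eq:F}). We also claim that $z_2>0$. Otherwise $a_{31}z_1+a_{33}\le t$, so $a_{31}<0$. Then $a_{31}+a_{32}\le(A\y)_3\le t$, and we reach the contradiction
$$(A\x)_3=(1-s)a_{31}+s(a_{31}+a_{32})\le t .$$

Thus the second and third components of both $A\y$ and $A\z$ are at most $t$, while those of $A\x$ are positive. The vector $\vv=\y+\z-(y_1+z_1)\x$ satisfies
$$v_1=0,\qquad v_2\ge1-2t,\qquad v_3\ge1,\qquad(A\vv)_2,\ (A\vv)_3\le2t .$$
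Since $2t<1-2t$, this violates (\ref{eq:F}). By Theorem \ref{th:dual}, $\kappa(A)\ge1/4$.

(iii) This is shown by Examples \ref{ex:two} and \ref{ex:cyc}. \qed
\vspace{2mm}

In each example, $\A=\I+\B$, where $\B$ is semi-positive and $\B\vv^{m-1}=\0$ for some nonzero $\vv\ge\0$. Hence $\A$ is strictly semi-positive and $\sigma(\A)=\lambda(\A)=1$.

\begin{example}\label{ex:three} Let
$$A=\begin{pmatrix}1&3&-3\\-1&1&0\\0&-1/4&5/4\end{pmatrix},\qquad B\x=\begin{pmatrix}3(x_2-x_3)\\-x_1\\(x_3-x_2)/4\end{pmatrix}.$$
Then $B(0,1,1)^\top=\0$. To see that $B$ is semi-positive, use the index $3$ if $x_3>x_2$. Otherwise use the index $1$ if $x_1>0$, and the index $2$ if $x_1=0$. Put $\alpha_r=1-(4/5)^r$. Direct computation gives $g(1,1,0)=(4,0,0)$ and, for $r\ge0$,
$$g(0,1,\alpha_{r+1})=(0,1,\alpha_r),\qquad g(12\alpha_{r+1},0,1-\alpha_{r+1})=(12\alpha_r,0,1-\alpha_r).$$
Let $\nu$ be a monotone norm and $c=c_\nu(A)$. Using the first identity once and the others for $r=0,\dots,4$, we get
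$$c\,\nu(\e_2)\le4\nu(\e_1),\qquad c^5\alpha_5\nu(\e_3)\le\nu(\e_2),\qquad12c^5\alpha_5\nu(\e_1)\le\nu(\e_3).$$
The product of these inequalities is $3\alpha_5^2c^{11}\le1$. Since $\alpha_5>2/3$, we have $\kappa(A)\le(3/4)^{1/11}<0.98$. All principal minors of $A$ are positive, so the bound can fail even for a P-matrix.
\end{example}

\begin{example}\label{ex:two} Let $n=2$, $m\ge5$ and $0<\varepsilon<1$. Put
$$\B\x^{m-1}=\frac{(x_1+x_2)^{m-5}x_1x_2(x_1-x_2)}{(1+\varepsilon)^{m-5}\varepsilon(1-\varepsilon)}\begin{pmatrix}-x_1\\x_2\end{pmatrix}.$$
This vanishes on the axes and at $\e$, and its two components are never both negative on $\R^2_+$. So $\B$ is semi-positive. For $\uu^1=(1,\varepsilon^{m-1})^\top$ and $\uu^2=(\varepsilon^{m-1},1)^\top$ we have
$$g(\uu^1)=(\varepsilon+\varepsilon^{m-1})\e_2\le2\varepsilon\uu^2,\qquad g(\uu^2)=(\varepsilon+\varepsilon^{m-1})\e_1\le2\varepsilon\uu^1 .$$
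Hence $\kappa(\A)\le2\varepsilon$.
\end{example}

\begin{example}\label{ex:cyc} Let $n\ge4$, or let $n=3$ and $m\ge3$. With $b>0$, indices modulo $n$ and $0^0=1$, put
$$(\B\x^{m-1})_j=b\,x_{j-1}^{m-2}(x_{j-2}-x_{j-1}).$$
This vanishes at $\e$. If a nonzero $\x\ge\0$ has a zero component, choose $j$ with $x_j>0=x_{j-1}$. If $\x>\0$, choose $j$ with $x_{j-1}$ smallest. In both cases $(\B\x^{m-1})_j\ge0$, so $\B$ is semi-positive. For $\uu^j=\e_j+b\e_{j+1}$, our assumption on $(m,n)$ gives $g(\uu^j)=\e_j\le b^{-1}\uu^{j-1}$. Hence $\kappa(\A)\le1/b$.
\end{example}

\subsection{Undecidability of the Pareto eigenvalue bound}

Theorem \ref{th:class} leaves room for a criterion that recognizes the individual tensors for which the bound of Song and Yu holds in some norm. We show that there is no effective one.

\begin{theorem}\label{th:undec} Fix $m\ge2$ and $n\ge82$. There is a computable sequence of rational strictly semi-positive tensors $\A\in T_{m,n}$, all with $\sigma(\A)=\lambda(\A)=1$, on which the following properties are equivalent and undecidable:
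\begin{itemize}
\item[(a)] $\kappa(\A)=\lambda(\A)$;
\item[(b)] the bound (\ref{eq:bound}) holds with $c=\lambda(\A)$ for some monotone norm;
\item[(c)] the bound (\ref{eq:bound}) holds with $c=\lambda(\A)$ for some norm.
\end{itemize}
\end{theorem}
{\it Proof} Let $P_1,\dots,P_5$ be as in Lemma \ref{lem:PFA}, and let $\mathcal P$ be the set of their products, including the identity. Put $\h=\frac9{10}(\e+\e_1)\in\R^9$. For $P\in\mathcal P$, the inequality $\e_1^\top P\e_2>1/9$ is equivalent to $\h^\top P\e_2>1$. Call the instance {\it accepting} if this holds for some $P\in\mathcal P$. Let $P_6=\e_2\h^\top$.

{\it Step 1: the matrix.} Consider the directed graph on $\{0,\dots,8\}$ with the arcs
$$0\to a,\quad a\to7\quad(a=1,\dots,6),\qquad7\to8,\qquad8\to0 .$$
Label the arc $j\to k$ by a matrix $M_{jk}$, where $M_{0a}=P_a$ and all other labels are the $9\times9$ identity. All labels are nonnegative and satisfy
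\begin{equation}\label{eq:M}
\tfrac12\|\z\|_1\le\|M_{jk}\z\|_1\le2\|\z\|_1\qquad(\z\ge\0).
\end{equation}
The underlying graph is complete bipartite, with sides $\{0,7\}$ and $\{1,\dots,6,8\}$. There are no opposite arcs, and all in-degrees and out-degrees are at most $6$. Call two distinct vertices $k,l$ on the same side {\it rivals}, and write $k\sim l$. Note that $i\to j\to k$ implies $i\sim k$.

Write $\x\in\R^{81}$ in blocks $\x_0,\dots,\x_8\in\R^9$. With $L=1500$, define the matrix $A$ by
\begin{equation}\label{eq:A}
(A\x)_k=2\x_k-4\sum_{j\to k}M_{jk}\x_j+L\sum_{l\sim k}(\e^\top\x_l)\,\e .
\end{equation}
The last sum prevents two rivals from being active together unless both are small.

We check that $A-I$ is semi-positive. Otherwise there is a nonzero $\x\ge\0$ such that $A\x-\x$ is negative on the support of $\x$. Let $S=\max_k\|\x_k\|_1$. If $\x_k\ne\0$, a positive coordinate of $\x_k$ gives
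\begin{equation}\label{eq:sp}
L\sum_{l\sim k}\|\x_l\|_1<8\sum_{j\to k}\|\x_j\|_1\le48S .
\end{equation}
So every nonzero block has a nonzero predecessor. Take $k$ with $\|\x_k\|_1=S$, and take $i\to j\to k$ with $\x_i\ne\0$. Since $k\sim i$, inequality (\ref{eq:sp}) for the vertex $i$ gives $LS<48S$, which is false.

{\it Step 2: if the instance is accepting, then there is $c_0<1$ with $c_\nu(A)\le c_0$ for every norm $\nu$.} For an arc $j\to k$ and a nonzero $\z\ge\0$, let $X(j,k,\z)$ be the vector with block $j$ equal to $\z/2$, block $k$ equal to $M_{jk}\z$, and all other blocks zero. Suppose that $i\to j\to k$ and $\z=M_{ij}\z'$ with $\z'\ge\0$. We claim that
$$\x=X(j,k,\z)\quad\mbox{solves the TCP}(A,-\x'),\qquad\mbox{where }\x'=X(i,j,\z').$$
By (\ref{eq:A}), $(A\x)_j=\z=\x'_j$ and $(A\x)_k=\0=\x'_k$. Any other vertex $l$ is a rival of $j$ or of $k$, and it has at most one predecessor among $j$ and $k$. So (\ref{eq:M}) gives
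$$(A\x)_l\ge(L/2-16)\|\z\|_1\e\ge\tfrac12\|\z'\|_1\e\ge\x'_l .$$
This proves the claim. Hence $c_\nu(A)\nu(\x)\le\nu(\x')$ for every norm $\nu$.

Let $P=P_{a_r}\cdots P_{a_1}$ satisfy $\theta:=\h^\top P\e_2>1$. Start at the vertex $0$ with $\z=\e_2$. Follow the loops $0\to a\to7\to8\to0$ for $a=a_1,\dots,a_r,6$ in turn, multiplying $\z$ by the label of each arc. After $N=4(r+1)$ arcs we are at $0$ with $\z=P_6P\e_2=\theta\e_2$. So $N$ applications of the claim lead from $X(0,a_1,\e_2)$ to $\theta X(0,a_1,\e_2)$. Therefore $c_\nu(A)\le\theta^{-1/N}<1$.

{\it Step 3: if the instance is not accepting, then $c_\nu(A)\ge1$ for some monotone norm $\nu$.} On $\R^9$ define the monotone norm
$$\omega(\z)=\max\Big\{\|\z\|_1,\ \sup_{P\in\mathcal P}\h^\top P|\z|\Big\}.$$
Then $\|\z\|_1\le\omega(\z)\le2\|\z\|_1$, and $\omega(\e_2)=1$ by assumption. For $\z\ge\0$ we have $\omega(P_a\z)\le\omega(\z)$ if $a\le5$, and $\omega(P_6\z)=\h^\top\z\le\omega(\z)$. So $\omega(M_{jk}\z)\le\omega(\z)$ for every arc. On $\R^{81}$ define the monotone norm
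$$\nu(\x)=\max_k\phi_k(\x),\qquad\phi_k(\x)=\omega(\x_k)+\frac12\sum_{k\to l}\omega(\x_l).$$
Suppose that $\x\ge\0$ and $\nu(\x)=1$, but $\y=g(\x)$ has $\nu(\y)<1$. By Lemma \ref{lem:basic}(ii), it suffices to reach a contradiction. Put $s_k=\omega(\x_k)\le1$ and $t_k=\omega(\y_k)<1$.

On the support of $\x$ we have $A\x\le\y$. Hence $2\x_k\le\y_k+4\sum_{j\to k}M_{jk}\x_j$, an inequality that is trivial off the support. Therefore
\begin{equation}\label{eq:a}
s_k\le\frac{t_k}2+2\sum_{j\to k}s_j .
\end{equation}
If $\x_k\ne\0$ and $l\sim k$, a positive coordinate of $\x_k$ gives $L\|\x_l\|_1\le t_k+4\sum_{j\to k}s_j\le25$. Thus
\begin{equation}\label{eq:b}
\x_k\ne\0\ \mbox{ and }\ l\sim k\quad\Longrightarrow\quad s_l\le\frac{50}L=\frac1{30}.
\end{equation}
Choose $k$ with $\phi_k(\x)=1$. The neighbors of $k$ are rivals of one another. There are three cases.
\begin{itemize}
\item At least two neighbors of $k$ have nonzero blocks. By (\ref{eq:b}), every neighbor $l$ has $s_l\le1/30$. Then (\ref{eq:a}) gives $\phi_k(\x)\le t_k/2+12/30+3/30<1$.
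\item At most one neighbor has a nonzero block, and all predecessors of $k$ have zero blocks. Then (\ref{eq:a}) gives $\phi_k(\x)\le t_k/2+1/2<1$.
\item Exactly one neighbor $j$ has a nonzero block, and $j\to k$. Then $s_k=\phi_k(\x)=1$. The predecessors of $j$ are rivals of $k$, so their blocks vanish by (\ref{eq:b}). Applying (\ref{eq:a}) to $j$ and to $k$, we get
$$1=s_k\le t_k/2+2s_j\le t_k/2+t_j\le\phi_j(\y)<1 .$$
\end{itemize}
Each case is impossible, so $c_\nu(A)\ge1$.

{\it Step 4: the tensor.} Let $\hat A=A\oplus I_{n-81}$, and define $\A\in T_{m,n}$ by $\A\x^{m-1}=\hat A\x^{[m-1]}$. A vector $\x\ge\0$ solves the TCP$(\A,\q)$ exactly when $\x^{[m-1]}$ solves the TCP$(\hat A,\q)$. By Step 1, $\A-\I$ is semi-positive, and $\A\e_n^{m-1}=\e_n$. So $\A$ is strictly semi-positive and $\sigma(\A)=\lambda(\A)=1$.

If the instance is accepting, pad the vectors of Step 2 with zeros. This shows that (a), (b) and (c) all fail. If it is not accepting, take the maximum of the norm of Step 3 on the first $81$ coordinates and $\|\cdot\|_\infty$ on the others. This shows that (b) holds, and hence so do (a) and (c). Lemma \ref{lem:PFA} completes the proof. \qed
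\vspace{2mm}

The constants $\beta(\A)$, $\sigma(\A)$ and $\lambda(\A)$ are defined by first-order formulas in the entries of $\A$. The optimal constant is of a different nature.

\begin{corollary} Fix $m\ge2$ and $n\ge82$. No first-order formula over the real field with rational coefficients defines $\kappa(\A)$ on the strictly semi-positive tensors in $T_{m,n}$. In particular, the number $k$ of vectors in Theorem \ref{th:dual} cannot be bounded in terms of $m$ and $n$.
\end{corollary}
{\it Proof} By Tarski's theorem, such a formula would make property (a) decidable. A bound on $k$ would provide such a formula. \qed

\section{Perspectives}

The results above suggest several further questions.
\begin{itemize}
\item[(i)] What is the exact value of $\gamma(2,3)$?
\item[(ii)] What is the smallest dimension in which Theorem \ref{th:undec} holds? We have no reason to think that $82$ is optimal.
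\item[(iii)] Does undecidability persist for P-matrices, or for nonsymmetric strictly copositive tensors?
\item[(iv)] Song and Yu also proved a bound with the smallest Pareto $Z$-eigenvalue. For $m>2$ it is not of the form (\ref{eq:bound}). What replaces it without symmetry?
\end{itemize}

\section{Conclusions}

For a strictly semi-positive tensor, the best constant in a solution bound with a monotone norm is the infimum of the levels of its coupled systems. For symmetric tensors it is the smallest Pareto $H$-eigenvalue. Without symmetry and for $n\ge2$, a change of norm always recovers the constant $\sigma(\A)$, up to an arbitrarily small loss, only in dimension two and order at most four. It does so up to a bounded factor only in the additional case of $3\times3$ matrices. In large fixed dimension the best constant can still be approximated, but whether it equals the smallest Pareto $H$-eigenvalue cannot be decided.

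\end{document}
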